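# Unbiased Importance Sampling Regularizes Diagonal Networks: Time-Uniform Guarantees and a Sharp Memorization Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling leaves the expected SGD update unchanged. Horváth, Sintorn and Singh (2026) nevertheless observed that visiting wrong labels less often prevents their memorization, and inferred that this must be a finite-horizon effect. We prove that in two-layer diagonal linear networks the effect can be permanent, and that it is caused by the variance the sampler adds. We assume squared loss, bounded data, small initialization, and a constant step size that is capped when the weights grow large. The sampler gives each feature an $\ell_1$ penalty proportional to the step size times the second moment of that feature's gradient noise. Suppose these penalties exceed the features' correlations with the label noise, and some low-norm predictor has error well below the noise level. Then, for an arbitrary design, averaged SGD obeys the in-sample oracle inequality of the weighted Lasso at all times after a burn-in, and no iterate ever fits the noise. In a random-feature model we locate the transition between memorizing every wrong label and never memorizing, including its constant. We also construct a dataset on which a fixed unbiased sampler stays accurate, while uniform sampling fails under every non-summable step-size schedule that respects the cap.

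## 1 Introduction

Importance sampling (IS) draws example $i$ with probability $q_i$ and multiplies its gradient by $\omega_i=(Nq_i)^{-1}$. Every choice of $q$ gives the same expected update, so the classical theory chooses $q$ to minimize variance (Zhao and Zhang, 2015; Needell et al., 2016). Horváth et al. (2026) report a finding that this theory does not explain. With a quarter of the CIFAR-10 labels corrupted, their unbiased sampler DR-IS halves the share of visits to wrong labels. The fraction of wrong labels fitted falls from 94% to 15%, and test accuracy rises by 9.6 points. They treat the added variance as a cost and leave the mechanism as a hypothesis about finite training time.

**Why an unbiased sampler can regularize.** In a two-layer diagonal network, each step multiplies the amplitude of a feature by a random factor $1+s$. Unbiasedness fixes $\mathbb E s$, but long-run growth depends on $\mathbb E\log(1+s)\approx\mathbb Es-\frac12\mathbb Es^2$. The sampler controls the second term. A rarely visited wrong label has a large residual and a large weight, so it suppresses the features that could memorize it.

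**The difficulty.** This suppression lasts only while the wrong labels remain unfitted. Fitting some of them lowers the variance, which makes it easier to fit more, and every interpolator is absorbing. We show that, above a threshold, this feedback never starts.

**Results.** In the setting of Section 3:

- **Time-uniform oracle inequality** (Theorem 2). If the sampler's penalties dominate the noise correlations and a low-norm predictor beats the noise level, averaged SGD performs like a weighted Lasso however long it runs, and no iterate fits the noise.
- **Sharp threshold** (Theorem 5). Take $p$ Rademacher features with $\log N\ll\log p\ll N$, and displace $\varepsilon N$ labels by $\pm\frac12$ independently of the features. Let these labels receive a share $Q$ of the visits, and let the largest weight be $(1+o(1))\varepsilon/Q$. Memorization stops when $\eta\varepsilon/Q$ crosses $4\sqrt{2\log p/(\varepsilon N)}$, where $\eta$ is the step size.

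**Contributions.**

1. **A condition for memorization** (Theorem 1), which also covers gradient-norm IS.
2. **An infinite-horizon analysis of discrete SGD on fixed noisy labels** (Theorem 2), with sparse rates for $\pm1$ features under a compatibility condition (Proposition 3).
3. **Guarantees in terms of the visit share** (Corollary 4, Theorem 5).
4. **A separation between samplers and step sizes** (Theorem 6).

**Scope.** The results concern diagonal linear networks with squared loss and small initialization. Errors are measured against the clean targets at the training inputs. The infinite-horizon statements use the step-size cap; Theorem 2(iii) gives an exponential horizon over which it does not act. We take the visit share as an input and do not analyze the proxy scores that produce it.

## 2 Related Work

**Sampling and weighting.** Byrd and Lipton (2019) find that the effect of importance weights fades during training. An et al. (2021) show through stability and diffusion arguments that resampling and reweighting can select different minima. Horváth et al. (2026) prove that a score sampler with smoothing $\xi$ has $Q/\varepsilon=(x+\xi)/(1+\xi)$ and weights at most $1+1/\xi$, where $x$ is the corrupted examples' relative mean score. We supply the link from $Q$ to memorization, which is empirical in their work.

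**Noise in diagonal networks.** HaoChen et al. (2021) prove sparse recovery when fresh label noise is injected into noiseless data. The closest result is due to Pillaud-Vivien et al. (2022), who show that a diffusion model of injected label noise solves a weighted Lasso. The reading of multiplicative noise as an $\ell_1$ penalty is theirs. Their noise has a prescribed intensity, and their support recovery needs an incoherence-type condition. Andriushchenko et al. (2023) conjecture that large-step SGD behaves like this diffusion while its loss is stabilized. Chen et al. (2023) give local conditions under which gradient noise makes a subnetwork attractive. We inject no noise, work in discrete time, and prove that the noise sustains itself.

**Interpolation and early stopping.** Pesme et al. (2021), Even et al. (2023) and Sanyal et al. (2026) characterize which interpolator is reached. Our accumulated second moment $V_{t,j}$ is, to leading order and up to a constant factor, the "gain" of Even et al. García Malaxechebarría et al. (2026) derive high-dimensional limits for one-pass SGD. With noisy labels, Vaškevičius et al. (2019) and Zhao et al. (2022) obtain optimal sparse rates using restricted isometry and early stopping. We need neither.

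## 3 Low-Variance Samplers Fail

The data are $x_i\in[-1,1]^p$ and $y_i\in[-1,1]$ for $i\le N$. The design $X$ has columns $X_j$. On $\mathbb R^N$ we write $\langle a,b\rangle=\frac1N\sum_ia_ib_i$ and $\|a\|^2=\langle a,a\rangle$. The network has weights $u,v\in\mathbb R^p$, coefficients $\beta=u\odot v$, predictions $h=X\beta$, and losses $f_i=\frac12(h_i-y_i)^2$.

A sampler $q>0$ may depend on the data in any way. It is fixed during training unless stated otherwise. Put
$$\kappa=\max_i\omega_i,\qquad \kappa_j=\max\{1,\max_i\omega_i|x_{ij}|\}.$$
Starting from $u_0=2e^{-A}\mathbf 1$ and $v_0=0$, step $t$ draws $i\sim q$ and sets
$$(u,v)\leftarrow(u,v)-\eta_t\omega_i\nabla f_i,\qquad 
\eta_t=\min\Big\{\eta,\ \frac{2\theta}{\sum_j\kappa_j(u_j^2+v_j^2)}\Big\}.\tag{1}$$
The second term is the *cap*. It is set before $i$ is drawn, so the step is unbiased.

Throughout, $\gamma\in(0,\frac12]$, $\delta\in(0,1)$, $L=\log(10p/\delta)$, and
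$$0<\theta\le c_0\gamma,\qquad \eta\kappa\le\theta,\qquad A\ge4L/\theta.\tag{2}$$
Here $c_0$ is a sufficiently small absolute constant, and $C$ denotes absolute constants.

The second layer matters. If $\beta$ is trained directly with deterministic step sizes, then $\mathbb E\beta_t$ follows full-batch gradient descent under every unbiased sampler. By Jensen's inequality, no sampler then improves on the expected squared error of gradient descent at any time. With two layers, too little variance also leads to memorization.

**Theorem 1 (Memorization).** *Let $X\beta^\sharp=y$. The sampler may adapt to the past, with $\kappa$ and $\kappa_j$ bounding its weights at all times. Suppose that at every step*
$$\tfrac1N\textstyle\sum_i\omega_i(h_{t,i}-y_i)^2\le\kappa_{\rm eff}\|h_t-y\|^2 .$$
*If $\eta\kappa_{\rm eff}\|\beta^\sharp\|_1\le2-\gamma$, then $h_t\to y$ almost surely.*

*Proof sketch.* The relative entropy to the interpolator is a supermartingale (Appendix A.2). ∎

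Every fixed sampler satisfies the hypothesis with $\kappa_{\rm eff}=\kappa$. For $\pm1$ features, gradient norms are proportional to $|r_i|=|h_i-y_i|$. Smoothed gradient-norm IS, refreshed at each step, has $q_i\propto|r_i|+\xi\operatorname{mean}|r|$. Hence $\omega_i|r_i|\le(1+\xi)\operatorname{mean}|r|$, and one can take $\kappa_{\rm eff}=1+\xi$.

## 4 Sampling Variance as a Penalty

### 4.1 The penalties

Write $y=\mu+z$, where $\mu\in[-1,1]^N$ is the clean target and $z$ is the label noise. Neither is assumed random. Define
$$T_j=\frac1N\sum_i\omega_iz_i^2x_{ij}^2,\qquad \lambda_j=\frac{\eta T_j}2,\qquad 
\bar\lambda=\frac{\eta}{2N}\sum_i\omega_iz_i^2,\qquad \sigma^2=\min_j\frac{T_j}{\kappa_j}.$$
Thus $T_j$ is the second moment of the $j$th coordinate of the sampled gradient in $\beta$ when the predictions equal $\mu$. For $\pm1$ features, every $\lambda_j$ equals $\lambda:=\bar\lambda$. If the sampler is also uniform, then $\sigma^2=\|z\|^2$.

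**Assumption 1 (Variance dominates correlation).** For all $j$, $\lambda_j>0$ and $|\langle z,X_j\rangle|\le(1-\gamma)\lambda_j$.

**Assumption 2 (A low-norm predictor beats the noise level).** Some $\beta^\circ$ with $\|\beta^\circ\|_1\le e^A$ satisfies
$$E^\circ:=\|X\beta^\circ-\mu\|^2+\bar\lambda(1+\|\beta^\circ\|_1)\le\theta^3\sigma^2 .$$

Assumption 1 is the usual condition on a Lasso penalty. Assumption 2 says that the Lasso's error bound is small compared with the noise. The features may be arbitrarily correlated or duplicated, and they may interpolate $y$.

### 4.2 An oracle inequality for all times

Let $S_t=\sum_{\tau<t}\eta_\tau$ and $t_0=A/(\eta\bar\lambda)$. Define
$$\bar\beta_t=\frac1{S_t}\sum_{\tau<t}\eta_\tau\beta_\tau,\qquad 
\mathrm{err}_t=\frac1{S_t}\sum_{\tau<t}\frac{\eta_\tau}N\sum_i\min\{1,(h_{\tau,i}-\mu_i)^2\},$$
$$\mathcal E_t(\beta)=\|X\beta-\mu\|^2+\sum_j\lambda_j|\beta_j|+\bar\lambda\Big(1+\|\beta\|_1\min\{1,\sqrt{t_0/t}\}\Big).$$
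Call $\beta$ *admissible* if $\|\beta\|_1\le e^A$ and $\sum_j\lambda_j|\beta_j|\le\theta^3\sigma^2$. In particular, $\beta^\circ$ is admissible.

**Theorem 2 (Time-uniform oracle inequality).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, (i) and (ii) hold for every admissible $\beta$.*

*(i) **Accuracy.** For all $t\ge t_0$,*
$$\|X\bar\beta_t-\mu\|^2+\sum_j\lambda_j|\bar\beta_{t,j}|+\mathrm{err}_t\le C\gamma^{-1}\mathcal E_t(\beta).$$

*(ii) **No iterate fits the noise.** For all $t\ge0$,*
$$\|h_t-y\|^2\ge\|X\beta-y\|^2+\tfrac12\|h_t-\mu\|^2-C\gamma^{-3}\mathcal E_t(\beta).$$

*(iii) **The cap is rarely needed.** Let $R=\min_j\lambda_j/(\eta\kappa\sqrt{E^\circ})$. The probability that $\eta_t<\eta$ for some $t<T$ is at most $\delta+Te^{1-c_\theta R}$, where $c_\theta>0$ depends only on $\theta$.*

*Proof sketch.* The log-amplitude of a feature is approximately its accumulated correlation with the residual minus its accumulated second moment. Pairing this identity with the current weights bounds their penalized norm, up to a cross term that telescopes over time. The resulting error bound shows that the residuals stay close to $z$ on average. The second moments therefore keep accumulating, which closes an induction over all $t$ (Appendix A.3). ∎

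Take $\pm1$ features, $\mu=X\beta^\star$, and $\lambda\asymp\|z\|\sqrt{\log p/N}$, the size of a chance correlation. Part (i) gives error of order $(1+\|\beta^\star\|_1)\|z\|\sqrt{\log p/N}$. If $\sigma$ and $\|\beta^\star\|_1$ are of constant order, then $R\asymp(N/\log p)^{1/4}$. In that case (i) and (ii) also describe plain constant-step SGD for $\exp(\Omega((N/\log p)^{1/4}))$ steps.

### 4.3 Sparse targets

**Proposition 3 (Fast rates).** *Let the features be $\pm1$, and let $\mu=X\beta^\star$, where $\beta^\star$ has support $J$ of size $k$. Let Assumptions 1 and 2 hold with $\beta^\circ=\beta^\star$. Suppose that, for some $\phi>0$,*
$$\phi^2\|a_J\|_1^2\le k\|Xa\|^2\quad\text{whenever}\quad\|a\|_1\le(4/\gamma)\|a_J\|_1 .$$
*Then, with probability at least $1-\delta$,*
$$\limsup_{t\to\infty}\|\bar\beta_t-\beta^\star\|_1\le\frac{16k\lambda}{\gamma\phi^2},\qquad 
\limsup_{t\to\infty}\|X\bar\beta_t-\mu\|^2\le\frac{96k\lambda^2}{\gamma\phi^2}.$$

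The proof is in Appendix A.4. The hypothesis is the compatibility condition (van de Geer and Bühlmann, 2009). With $\lambda$ as above, the prediction error is of order $\|z\|^2k\log p/N$. Both this rate and the previous one are the standard Lasso rates; see Raskutti et al. (2011) for the corresponding minimax lower bounds under Gaussian noise.

## 5 Label Contamination

Suppose $\varepsilon N$ labels are wrong and receive a share $Q$ of the visits. The arithmetic–harmonic mean inequality gives
$$\frac1N\sum_{i\ \rm wrong}\omega_i\ge\frac{\varepsilon^2}Q.\tag{3}$$
Horváth et al. record this as the price of suppressing visits. Here it is a lower bound on the penalty. The proofs for this section are in Appendix B.

### 5.1 Random flips

**Corollary 4.** *Take $\gamma=\frac12$ and any $\pm1$ design. Let $y^\star=X\beta^\star\in\{\pm1\}^N$ and $B=\|\beta^\star\|_1\le e^A$. Flip each label independently with probability $\varepsilon\le0.4$, where $\varepsilon N\ge CL$, and put $\mu=(1-2\varepsilon)y^\star$. With probability at least $1-\delta$ over the flips, every sampler and step size satisfying*
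$$\frac{\eta\varepsilon}Q\ge C\sqrt{\frac L{\varepsilon N}},\qquad \eta\kappa B\le\theta^3$$
*have the following properties, with probability at least $1-\delta$ over the run:*

- *every iterate has $\|h_t-y\|^2\ge(1-C\eta\kappa B)\|z\|^2$;*
- *for every $t\ge t_0$, the fraction of wrong labels with $y_ih_{\tau,i}\ge0$, averaged over $\tau<t$ with weights $\eta_\tau$, is at most $C\eta\kappa B$.*

The sampler may be built from proxies trained on the corrupted labels. The corollary therefore applies to DR-IS whenever its $Q$ and $\kappa$ meet the two conditions.

### 5.2 A sharp threshold

Let $X$ have independent uniform $\pm1$ entries. Fix, independently of $X$, a vector $\beta^\star$ with $\|\beta^\star\|_1\le\frac12$ and a vector $z$ equal to $\pm\frac12$ on $\varepsilon N$ examples and $0$ elsewhere. Let $\mu=X\beta^\star$ and $\delta=1/N$. Keep $\varepsilon$, $\gamma<\frac12$ and $\theta$ fixed, and let $N\to\infty$ with $\log N\ll\log p\ll N$. Put
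$$\eta_c=4\sqrt{\frac{2\log p}{\varepsilon N}}.$$

**Theorem 5 (Sharp threshold).** *With probability tending to one:*

*(a) if $\eta\varepsilon/Q\ge(1+2\gamma)\eta_c$ and $\eta\kappa\to0$, then*
$$\inf_{t\ge0}\|h_t-y\|^2\ge(1-o(1))\|z\|^2,\qquad\sup_{t\ge t_0}\|X\bar\beta_t-\mu\|^2=o(1);$$

*(b) if $\eta\kappa_{\rm eff}\le(1-2\gamma)\eta_c$, then $h_t\to y$, and so $\|h_t-\mu\|^2\to\varepsilon/4$.*

The two parts match whenever $\kappa=(1+o(1))\varepsilon/Q$, since $\gamma$ can be made arbitrarily small by decreasing $\theta$. This includes uniform sampling and score samplers with $x=o(\xi)$.

For example, take $\gamma=\frac15$ and $\eta=\eta_c/2$. Uniform sampling and refreshed gradient-norm IS with $\xi=0.1$ fit every wrong label. A fixed sampler with bounded weights and $Q\le\varepsilon/3$ never fits the noise.

### 5.3 A sampler does more than rescale the step

For $\pm1$ features, a larger uniform step can produce the same penalty as a non-uniform sampler. In general the sampler sets a separate penalty for each feature, which a step size cannot imitate.

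**Theorem 6 (Separation).** *Take $\gamma=\frac12$, fix $\theta$, and let $a=\theta^{3/2}/4$. For every sufficiently large power $n$ of $4$, there are a dataset and a clean target $\mu$, with a quarter of the labels wrong and a further half mildly noisy, such that:*

*(a) for some fixed sampler and some $\eta$, with probability at least $1-\delta$,*
$$\limsup_t\|X\bar\beta_t-\mu\|^2\le Cn^{-1/3};$$

*(b) under uniform sampling, for every $A$ and all step sizes chosen from the past with $\sum_t\eta_t=\infty$ and $0\le\eta_t\le\theta/\max\{1,\frac12\sum_j(u_j^2+v_j^2)\}$, almost surely*
$$\limsup_t\|X\bar\beta_t-\mu\|\ge a/10.$$

The mildly noisy half of the data carries a signal spread over many weak features. Steps small enough to keep these features alive also let the network memorize the wrong labels. The successful sampler visits the easiest and the hardest examples rarely, which is the non-monotone pattern that DR-IS aims for.

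## 6 Discussion

**Limitations.** The proofs use the squared loss and the coordinatewise multiplicative updates of a diagonal network. They do not cover cross-entropy, momentum, or the convolutional networks of the original experiments. Assumption 1 excludes wrong labels that align strongly with a feature. The constant in Theorem 5(b) is for the capped iteration; without the cap we prove memorization only at steps smaller by a factor of order $A$ (remark in Appendix A.2). Theorem 6(b) concerns the long-run average and does not rule out early stopping.

**Conclusion.** Samplers with the same expected update can lead to different predictors at an infinite horizon. In diagonal networks, the variance that IS is usually designed to remove acts as a penalty that prevents memorization. This suggests comparing a robust sampler with uniform SGD at a matched value of step size times gradient variance. In our model, a gain beyond that comparison reflects how the variance is distributed across features.

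## A Proofs of the General Results

### A.1 Notation and elementary bounds

From now on $j$ ranges over $\pm1,\dots,\pm p$, with $X_{-j}=-X_j$, $\lambda_{-j}=\lambda_j$ and $\kappa_{-j}=\kappa_j$. Put $m_{\pm j}=(u_j\pm v_j)^2/4$ and $M=\sum_jm_j$. Then $h=\sum_jm_jX_j$, $m_{0,j}=e^{-2A}$, and $M_0<1$. A comparator $\beta$ is represented by its positive and negative parts $m^*$, so that $X\beta=\sum_jm^*_jX_j$ and $\sum_jm_j^*=\|\beta\|_1$.

Let $r=h-y$ and $\Delta=h-\mu$, so $r=\Delta-z$. At step $\tau$, $i$ is the example drawn, $w=\eta_\tau\omega_i$, and $\mathbb E_\tau$ is expectation given the past. We omit the index $\tau$ when it is clear. Unbiasedness gives $\mathbb E_\tau[wb_i]=\frac{\eta_\tau}N\sum_ib_i$ for any vector $b$ determined by the past. The update (1) becomes
$$m_{\tau+1,j}=m_{\tau,j}(1+s_{\tau,j})^2,\qquad s_{\tau,j}=-wr_ix_{ij}.$$
The cap and (2) give
$$w\le\theta,\qquad w\textstyle\sum_jm_j|x_{ij}|\le\theta,\qquad\eta_\tau\max\{1,M_\tau\}\le\theta.\tag{4}$$
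Hence $w|h_i|\le\theta$, and each of $|s_j|$, $w|r_i|$, $w|\Delta_i|$ and $\eta_\tau|\Delta_i|$ is at most $2\theta$. In particular,
$$|\log(1+s_j)-s_j+s_j^2/2|\le\theta s_j^2.\tag{5}$$
Using $2r_ih_i=r_i^2+h_i^2-y_i^2$, we also have
$$M_{\tau+1}-M_\tau=-2wr_ih_i+w^2r_i^2\textstyle\sum_jm_jx_{ij}^2\le w(1-h_i^2-r_i^2/2).\tag{6}$$

**Lemma 7.** *If $W_\tau$ is adapted and $|W_\tau|\le\frac12$, then with probability at least $1-2e^{-L}$, for all $t$,*
$$\Big|\sum_{\tau<t}(W_\tau-\mathbb E_\tau W_\tau)\Big|\le\sum_{\tau<t}W_\tau^2+L.$$

*Proof.* We have $e^{x-x^2}\le1+x$ for $x\ge-\frac12$ (Cesa-Bianchi et al., 2007). Thus $\exp\sum_{\tau<t}(\pm(W_\tau-\mathbb E_\tau W_\tau)-W_\tau^2)$ is a nonnegative supermartingale for either sign. Apply Ville's maximal inequality. ∎

### A.2 Proof of Theorem 1

Let $m^*$ represent $\beta^\sharp$, and put $B=\|\beta^\sharp\|_1$. We use the potential of Kivinen and Warmuth (1997),
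$$\Psi=\sum_j\big(m_j^*\log(m^*_j/m_j)-m^*_j+m_j\big)\ge\max\{0,M/2-B\}.$$
By (4) and (5),
$$\begin{aligned}\Psi_{\tau+1}-\Psi_\tau&\le2\sum_j(m_j-m_j^*)s_j+\sum_jm_js_j^2+(1+2\theta)\sum_jm_j^*s_j^2\\&\le-(2-\theta)wr_i^2+(1+2\theta)Bw^2r_i^2.\end{aligned}$$
The conditional mean of the right side is at most $-(\gamma-5\theta)\eta_\tau\|r_\tau\|^2$. So $\Psi$ is a nonnegative supermartingale, and $\sum_\tau\eta_\tau\|r_\tau\|^2<\infty$ almost surely. Since $\Psi$ is almost surely bounded, so is $M$. Thus $\inf_\tau\eta_\tau>0$, and $r_\tau\to0$. ∎

*Remark.* Suppose $1\le B\le e^A$ and $\eta\kappa B\le1$. Then $\Psi$ is nonincreasing on every path, so $M_t\le2(\Psi_0+B)\le CAB$. If $C\eta\kappa AB\le\theta$, the cap never acts and plain SGD memorizes.

### A.3 Proof of Theorem 2

Reading time averages off logarithmic growth rates is a classical device for Lotka–Volterra systems (Hofbauer and Sigmund, 1998). Here the growth rates contain a second-moment term that must be controlled along with the averages.

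With sums over $\tau<t$, define
$$\ell_{t,j}=\tfrac12\log m_{t,j},\qquad H_t=\sum\eta_\tau\Delta_\tau,\qquad\Omega_t=\sum w\Delta_i^2,\qquad S_t'=\sum\eta_\tau^2/\eta,$$
$$V_{t,j}=\tfrac12\sum s_{\tau,j}^2,\qquad V^z_{t,j}=\tfrac12\sum(wz_ix_{ij})^2,\qquad P_t=\sum_j\lambda_jm_{t,j},\qquad\Pi_t=\sum\eta_\tau P_\tau.$$
Let $U_0=A/\bar\lambda$ and $U_t=U_0+S_t$. Since $\bar\lambda\le2\theta$, we have $U_t\ge1$ and $U_{t+1}\le2U_t$. We will also use
$$\lambda_j\le\bar\lambda,\qquad \eta\kappa_j\le2\lambda_j/\sigma^2,\qquad|\langle z,h_t\rangle|\le P_t.$$

**Step 1: the good event.** Apply Lemma 7 to the $2p+3$ sequences below, each bounded by $\frac12$ because of (4). With probability at least $1-\delta$, all the resulting inequalities hold for all $t$.

For $W=\theta s_j$, combine the lemma with (5):
$$\big|\ell_{t,j}+A-\langle S_tz-H_t,X_j\rangle+V_{t,j}\big|\le4\theta V_{t,j}+L/\theta.\tag{7}$$
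For $W=\frac12(wz_ix_{ij})^2\le2\theta^2$:
$$|V^z_{t,j}-\lambda_jS'_t|\le\theta V_{t,j}^z+L.\tag{8}$$
For $W=w(z_ih_i-\Delta_i\mu_i)$, which satisfies $|W|\le w(3|\Delta_i|+|z_i|)$:
$$\sum w(z_ih_i-\Delta_i\mu_i)\le\Pi_t-\langle H_t,\mu\rangle+18\theta\Omega_t+2\sum w^2z_i^2+L.\tag{9}$$
For $W=w^2z_i^2(1+\sum_jm_jx_{ij}^2)$, whose conditional mean is at most $2\eta_\tau(\bar\lambda+P_\tau)$:
$$\sum w^2z_i^2\Big(1+\sum_jm_jx_{ij}^2\Big)\le4(\bar\lambda S_t+\Pi_t)+2L.\tag{10}$$
Finally take $W=\min\{w\Delta_i^2,\frac12\}$, which gives $\sum\mathbb E_\tau W\le2\Omega_t+L$. We have $w\min\{1,\Delta_i^2\}\le W$. We also have $\eta_\tau w\Delta_i^2\le\theta W$, because $\eta_\tau\le\theta$ and $\eta_\tau w\Delta_i^2\le4\theta^2$. Therefore
$$S_t\,\mathrm{err}_t\le2\Omega_t+L,\qquad\sum\eta_\tau^2\|\Delta_\tau\|^2\le\theta(2\Omega_t+L).\tag{11}$$
This event does not depend on the comparator. Steps 2–6 are deterministic on it.

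**Step 2: the total mass.** Put $D_t=-\langle H_t,\mu\rangle-M_t/2$. Sum the identity in (6), using $r_ih_i=\Delta_i^2-(z_ih_i-\Delta_i\mu_i)$ and $r_i^2\le2\Delta_i^2+2z_i^2$:
$$\frac{M_t}2+\Omega_t\le\frac12+\sum w(z_ih_i-\Delta_i\mu_i)+\theta\Omega_t+\sum w^2z_i^2\sum_jm_jx_{ij}^2 .$$
By (9) and (10), $(1-19\theta)\Omega_t\le9\Pi_t+8\bar\lambda S_t+6L+D_t$. Since $6L\le A=\bar\lambda U_0$,
$$\Omega_t\le18\Pi_t+16\bar\lambda U_t+2D_t.\tag{12}$$

Fix an admissible $\beta$, and write $B=\|\beta\|_1$, $\zeta=\|X\beta-\mu\|$ and $P^*=\sum_j\lambda_jm_j^*$. By (7) and Assumption 1,
$$-\langle H_t,\mu\rangle\le\zeta\|H_t\|+\sum_jm_j^*(\ell_{t,j}+2A+2V_{t,j}+\lambda_jS_t).$$
Here $\sum_jm_j^*\ell_{t,j}\le\frac B2\log M_t\le\frac12(M_t+AB)$. By (8),
$$V_{t,j}\le2V_{t,j}^z+\eta\kappa_j\Omega_t\le4\lambda_jS_t+4L+2\lambda_j\Omega_t/\sigma^2.$$
Since $4P^*/\sigma^2\le\theta$, we obtain
$$D_t\le\zeta\|H_t\|+4AB+9P^*U_t+\theta\Omega_t.\tag{13}$$

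**Step 3: accumulated variance bounds the current weights.** The induction hypothesis is
$$(1-4\theta)V_{t,j}\ge(1-\gamma/2)\lambda_jS_t-A/4\quad\text{for all }j.\tag{I$_t$}$$
It holds at $t=0$. Together with (7) and Assumption 1, it implies
$$\ell_{t,j}+A/2+(\gamma/2)\lambda_jS_t\le-\langle H_t,X_j\rangle.$$
Multiply by $m_{t,j}$ and sum over $j$. The right side becomes $-\langle H_t,\Delta_t\rangle+D_t+M_t/2$.

On the left, the minimum of $m(\frac12\log m+A/4)$ over $m>0$ is $-e^{-A/2}/(2e)$. Thus $\sum_jm_{t,j}(\ell_{t,j}+A/4)\ge-1$. Also $(A/4-\frac12)M_t\ge AM_t/8\ge U_0P_t/8$. Hence (I$_t$) implies
$$\tfrac\gamma8U_tP_t+\langle H_t,\Delta_t\rangle\le1+D_t.\tag{14}$$

**Step 4: the cross term telescopes.** Assume (I$_\tau$) for all $\tau<t$. Set
$$Y_\tau=\frac{\|H_\tau\|^2}{U_\tau},\qquad\Phi(U)=(\zeta^2+P^*+\bar\lambda)U+AB\sqrt{U/U_0},\qquad\Phi_\tau=\Phi(U_\tau),$$
and let $K=\max_{\tau\le t}\Omega_\tau/\Phi_\tau$. Direct expansion gives
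$$Y_{\tau+1}-Y_\tau=\frac{2\eta_\tau\langle H_\tau,\Delta_\tau\rangle-\eta_\tau Y_\tau+\eta_\tau^2\|\Delta_\tau\|^2}{U_{\tau+1}}.$$
Insert (14) and (13), and use $2\zeta\|H_\tau\|\le\zeta^2U_\tau+Y_\tau$. For $\tau<t$, this yields
$$Y_{\tau+1}-Y_\tau+\tfrac\gamma8\eta_\tau P_\tau\le(18+2\theta K)\eta_\tau\frac{\Phi_{\tau+1}}{U_{\tau+1}}+\eta_\tau^2\|\Delta_\tau\|^2.$$
The function $\Phi(U)/U$ is nonincreasing, and its integral over $(0,U_n]$ is at most $2\Phi_n$. Summing and using (11), for every $n\le t$,
$$Y_n+\tfrac\gamma8\Pi_n\le(37+6\theta K)\Phi_n.$$
On the other hand, (12) and (13) give $(1-2\theta)\Omega_n\le18\Pi_n+Y_n+18\Phi_n$. Thus $K\le(C/\gamma)(1+\theta K)$. Because $\theta\le c_0\gamma$, this forces $K\le C/\gamma$, and so
$$\Omega_t+\Pi_t+Y_t\le C\gamma^{-1}\Phi_t.\tag{15}$$

**Step 5: the variance persists.** Apply (15) with $\beta^\circ$, for which $\Phi_t\le2E^\circ U_t\le2\theta^3\sigma^2U_t$. For small $c_0$,
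$$\Omega_t+\Pi_t\le\tfrac12\theta^2\sigma^2U_t,\qquad\text{hence}\qquad\eta\kappa_j\Omega_t\le\theta^2\lambda_jU_t.\tag{16}$$
At a capped step, $\eta_\tau\sum_j\kappa_jm_j=\theta$, so $\eta_\tau P_\tau\ge\eta\theta\sigma^2/2$. The number $n_t$ of capped steps before $t$ therefore satisfies
$$\eta n_t\le\theta U_t,\qquad S_t'\ge S_t-\theta U_t.\tag{17}$$
Use $(b-b')^2\ge(1-\theta)b^2-b'^2/\theta$, followed by (8), (16) and (17):
$$V_{t,j}\ge(1-\theta)V_{t,j}^z-\frac{\eta\kappa_j\Omega_t}{2\theta}\ge(1-2\theta)\lambda_jS_t-2\theta\lambda_jU_t-L.$$
Since $\lambda_jU_t\le\lambda_jS_t+A$, the right side is at least $(1-4\theta)\lambda_jS_t-2\theta A-L$. This proves (I$_t$). By induction, (14)–(17) hold for all $t$, with (15) valid for every admissible $\beta$.

**Step 6: parts (i) and (ii).** By (17), $S_t\ge\eta t-\theta U_t$. Hence $U_t\ge\max\{U_0,\eta t/2\}$, which gives $\Phi_t/U_t\le2\mathcal E_t(\beta)$.

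For $t\ge t_0$ we have $U_t\le2\eta t$, and so $S_t\ge U_t/3$. Now $X\bar\beta_t-\mu=H_t/S_t$, and the penalized norm of $\bar\beta_t$ is at most $\Pi_t/S_t$. Part (i) follows from (11) and (15).

For every $t$, (13)–(15) give
$$P_t\le C\gamma^{-3/2}\sqrt{\mathcal E_t(\beta)}\,\|\Delta_t\|+C\gamma^{-2}\mathcal E_t(\beta).\tag{18}$$
Thus $2P_t\le\frac12\|\Delta_t\|^2+C\gamma^{-3}\mathcal E_t(\beta)$. Part (ii) follows from
$$\|h_t-y\|^2-\|X\beta-y\|^2=\|\Delta_t\|^2-\zeta^2-2\langle z,h_t-X\beta\rangle\ge\|\Delta_t\|^2-\zeta^2-2P_t-2P^*.$$

**Step 7: part (iii).** On the good event, (18) with $\beta^\circ$ gives
$$M_t\min_j\lambda_j\le C_\theta\sqrt{E^\circ}(1+\|h_t\|)$$
for some $C_\theta\ge1$ depending only on $\theta$. Put $M_*=3C_\theta\sqrt{E^\circ}/\min_j\lambda_j\ge1$. Then $M_t\ge M_*$ implies $\|h_t\|\ge2$, and $\eta\kappa M_*=3C_\theta/R$.

We may assume $R\ge9C_\theta/\theta$, since otherwise the claim is trivial for small $c_\theta$. The cap can then act only if $M_t>\theta/(\eta\kappa)\ge3M_*$.

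By (6), $M_{\tau+1}-M_\tau\le Z_\tau:=w(1-h_i^2)\le\theta$. If the cap acts before $T$, there is therefore an interval of steps, starting before $T$, on which $M_*\le M_\tau\le3M_*$ and $\sum Z_\tau\ge M_*$.

Let $b=1/(36\eta\kappa M_*^2)$. Whenever $M_\tau\le3M_*$ and $\|h_\tau\|\ge2$, we have $|bZ_\tau|\le\frac14$ and
$$\mathbb E_\tau e^{bZ_\tau}\le1+b\eta_\tau\Big(1-\|h_\tau\|^2+\tfrac14(1+\|h_\tau\|^2)\Big)\le1.$$
For each starting time, stop $\exp(b\sum Z_\tau)$ when either condition fails. Ville's inequality bounds the probability that it reaches $e^{bM_*}$ by $e^{-R/(108C_\theta)}$. A union bound over starting times completes the proof. ∎

### A.4 Proof of Proposition 3

Work on the good event, where $S_t\sim U_t\asymp t$ and $\sum_{\tau<t}\eta_\tau M_\tau=O(t)$. Martingales with bounded increments are $o(t)$ almost surely. Let
$$b_{\tau,j}=\mathbb E_\tau[s_j-\log(1+s_j)]-\lambda\eta_\tau,\qquad G_t=\sum_{\tau<t}b_\tau\in\mathbb R^{2p}.$$
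Then
$$\ell_{t,j}=\langle S_tz-H_t,X_j\rangle-\lambda S_t-G_{t,j}+o(t).\tag{19}$$
Here $s_j^2=w^2(\Delta_i-z_i)^2$ for all $j$, and $\mathbb E_\tau w^2z_i^2=2\lambda\eta_\tau^2/\eta$. By (5) and Young's inequality,
$$\|b_\tau\|_\infty\le C\theta\lambda\eta_\tau+C\theta^{-1}\mathbb E_\tau w^2\Delta_i^2+\lambda\eta_\tau(1-\eta_\tau/\eta).$$
Since $\sum\mathbb E_\tau w^2\Delta_i^2\le\eta\kappa\Omega_t+o(t)$, (16) and (17) give
$$\sum_{\tau<t}\|b_\tau\|_\infty\le C\theta\lambda U_t+o(t).\tag{20}$$

Let $\bar m_t$ be the $\eta_\tau$-weighted average of $m_\tau$. Put $F_t=S_t(\bar m_t-m^*)$ and $\varrho=\limsup\|\bar m_t-m^*\|_1<\infty$. Multiply (19) at time $\tau$ by $\eta_\tau(m_{\tau,j}-m_j^*)/U_\tau$, and sum over $j$ and $\tau<t$. We bound the terms separately.

- The function $-(m-m_j^*)\log m$ is bounded above on $(0,\infty)$. So the $\ell$ term is at least $-O(\log t)$.
- The $o(\tau)$ term, and replacing $S_\tau/U_\tau$ by $1$, each cost $o(t)$.
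- Since $\eta_\tau\|\Delta_\tau\|\le2\theta$, telescoping gives $\sum\eta_\tau\langle H_\tau,\Delta_\tau\rangle/U_\tau\ge\|H_t\|^2/(2U_t)-O(\log t)$.
- Summation by parts turns the $G$ term into
$$\frac{F_t\cdot G_t}{U_t}-\sum_{\tau<t}F_{\tau+1}\cdot\Big(\frac{G_{\tau+1}}{U_{\tau+1}}-\frac{G_\tau}{U_\tau}\Big).$$
The bracket has sup norm at most $(\|b_\tau\|_\infty+\eta_\tau\|G_\tau\|_\infty/U_\tau)/U_{\tau+1}$, and $\|F_\tau\|_1\le(\varrho+o(1))U_\tau$. By (20), the expression is at most $C\theta\lambda\varrho U_t+o(t)$ in absolute value.

Dividing by $U_t$ gives
$$\tfrac12\|X\bar\beta_t-\mu\|^2+\lambda(\|\bar m_t\|_1-\|\beta^\star\|_1)\le\langle z,X\bar\beta_t-\mu\rangle+C\theta\lambda\varrho+o(1).\tag{21}$$
Choose a subsequence attaining $\varrho$ along which $\bar\beta_t-\beta^\star\to a$ and $\|\bar m_t\|_1-\|\bar\beta_t\|_1\to g\ge0$. Then $\varrho\le\|a\|_1+g$. Use Assumption 1 and $\|\beta^\star+a\|_1-\|\beta^\star\|_1\ge\|a\|_1-2\|a_J\|_1$ in (21):
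$$\tfrac12\|Xa\|^2+\tfrac\gamma2\lambda(\|a\|_1+g)\le2\lambda\|a_J\|_1.$$
The compatibility condition now applies and gives $\|a_J\|_1\le4k\lambda/\phi^2$. Hence $\varrho\le16k\lambda/(\gamma\phi^2)$, which proves the first bound. Finally, (21) gives $\limsup\|X\bar\beta_t-\mu\|^2\le6\lambda\varrho$. ∎

## B Proofs for Label Contamination

### B.1 Proof of Corollary 4

The $z_i$ are independent and centered, with $|z_i|\le2$ and variance at most $4\varepsilon$. By the Chernoff and Bernstein inequalities, with probability at least $1-\delta$, the flipped fraction lies in $[\varepsilon/2,2\varepsilon]$ and $\max_j|\langle z,X_j\rangle|\le C\sqrt{\varepsilon L/N}$.

Flipped examples have $|z_i|\ge1$. Applying (3) with the realized flipped fraction gives $\lambda\ge\eta\varepsilon^2/(8Q)$, and Assumption 1 follows.

For $\beta^\circ=(1-2\varepsilon)\beta^\star$, since $B\ge1$, we have $E^\circ\le2\lambda B=\eta\kappa B\sigma^2$. This is Assumption 2. Moreover $\mathcal E_t(\beta^\circ)\le2\eta\kappa B\|z\|^2$ and $\|z\|^2\le12\varepsilon$.

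Theorem 2(ii) gives the first claim. A wrong label with $y_ih_i\ge0$ has $|\Delta_i|\ge0.2$, so the bound on $\mathrm{err}_t$ gives the second. ∎

### B.2 Proof of Theorem 5

*(a)* By Hoeffding's inequality, with probability at least $1-1/N$,
$$\max_j|\langle z,X_j\rangle|\le\tfrac12\sqrt{2\varepsilon\log(2pN)/N}=(1+o(1))\varepsilon\eta_c/8.$$
By (3), $\lambda\ge\eta\varepsilon^2/(8Q)\ge(1+2\gamma)\varepsilon\eta_c/8$. Since $(1-\gamma)(1+2\gamma)>1$, Assumption 1 holds for large $N$. With $\beta^\circ=\beta^\star$, we have $E^\circ\le\eta\kappa\sigma^2$ and $\mathcal E_t(\beta^\star)\le\eta\kappa\|z\|^2$. Since $\eta\kappa\to0$, Theorem 2 gives both claims.

*(b)* We construct an interpolator of small norm. Let $k=\varepsilon N$ and $b=(1-\gamma)\sqrt{2\log p}$. Call a column *selected* if $\sum_i2z_ix_{ij}\ge b\sqrt k$. The standard bound
$$\mathbb P(\mathrm{Bin}(k,\tfrac12)=l)\ge(k+1)^{-1}e^{-k\,\mathrm{KL}(l/k\,\|\,1/2)}$$
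and $b^2=o(k)$ show that a column is selected with probability at least $p^{-(1-\gamma)^2-o(1)}$. With probability tending to one, at least $N^2$ columns are selected.

Given which columns are selected, they are independent and identically distributed. By symmetry their mean is $2\rho z$ for some $\rho\ge b/\sqrt k$. The average of the first $N^2$ of them is $2\rho z+e$, where $\mathbb E\sum_ie_i^2\le1/N$.

Let $Z$ consist of the first $N^3$ columns of $X$. Then $\mathbb E\|ZZ^\top/N^3-I\|_F^2\le1/N$, so $ZZ^\top\succeq N^3I/2$ with probability tending to one. On that event $e=Za$ for $a=Z^\top(ZZ^\top)^{-1}e$, and $\|a\|_1\le2(\sum_ie_i^2)^{1/2}$, which tends to zero in probability.

Thus $z$ is a combination of columns with $\ell_1$ norm at most $(1+o(1))\sqrt k/(2b)$. Adding $\beta^\star$ gives an interpolator with
$$\|\beta^\sharp\|_1\le\frac{2+o(1)}{(1-\gamma)\eta_c}.$$
Hence $\eta\kappa_{\rm eff}\|\beta^\sharp\|_1\le2-2\gamma+o(1)$, and Theorem 1 applies. ∎

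### B.3 Proof of Theorem 6

**The dataset.** Let $d=n^4$ and $N=4d$. There are two blocks of $N/2$ examples. Each block has its own features, which vanish on the other block.

*Block I* consists of the rows of a Hadamard matrix of order $n$, repeated equally often, with $\mu=0$. Half the distinct rows carry a wrong label $\pm1$, and the rest carry the label $0$. By Hoeffding's inequality, the signs can be chosen so that $|\langle z,X_j\rangle|\le C\sqrt{\log n/n}$ for all features of this block.

*Block II* contains each row of the Sylvester–Hadamard matrix of order $d$ twice, with labels $\mu_i+\frac12$ and $\mu_i-\frac12$. Thus $\langle z,X_j\rangle=0$ for its features. On this block $\mu$ is $a$ times a bent function, that is, a sign vector with constant-magnitude Hadamard coefficients. Such a vector exists because $d$ is a power of $4$. So $\mu=X\beta^\star$, and for each feature of block II,
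$$|\beta_j^\star|=a/\sqrt d,\qquad|\langle X_j,\mu\rangle|=a/(2\sqrt d).$$
Also $\|\mu\|^2=a^2/2$.

*(a)* Choose $\eta=1/d$ and $\eta\kappa=n^{-1/3}$. Give weight $\kappa$ to block I and weight $(2-1/\kappa)^{-1}\in[\frac12,1]$ to block II. These weights define a probability distribution.

On block I, $\lambda_j=n^{-1/3}/8$. On block II, $0<\lambda_j\le\eta/16$. Moreover $\bar\lambda\le n^{-1/3}$ and $\sigma^2\ge1/16$. For large $n$, Assumptions 1 and 2 hold with $\beta^\circ=0$. The vector $\beta^\star$ is admissible, with penalized norm at most $d^{-1/2}$. Theorem 2(i) gives the claim.

*(b)* Inequalities (4)–(7) use only the stated bound on the step sizes. Almost surely, Lemma 7 holds for the finitely many sequences used here with some finite $L$. Below, $O(\cdot)$ hides finite random quantities that do not depend on $t$. By (6),
$$M_t\le M_0+S_t,\qquad\sum\eta_\tau r_i^2\le2(M_0+S_t).\tag{22}$$
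Lemma 7 applied to $\eta_\tau^2\Delta_i^2$ then gives $\sum\eta_\tau^2\|\Delta_\tau\|^2=O(S_t)$. Within each block, $V_{t,j}$ does not depend on $j$; call it $V_t^{\rm I}$ or $V_t^{\rm II}$.

Suppose that $\|H_t\|\le aS_t/10$ for all large $t$. We derive a contradiction.

**Step 1: learning block II forces small steps.** Multiply (7) by $m_{\tau,j}$ and sum over the features of block II. Writing $M^{\rm II}$ for their mass and $\langle\cdot,\cdot\rangle_{\rm II}$ for the block's contribution to the inner product,
$$M^{\rm II}_\tau\big(V_\tau^{\rm II}/2-O(1)\big)\le O(1)-\langle H_\tau,\Delta_\tau\rangle_{\rm II}+a\|H_\tau\|.$$
For large $t$, let $t'$ be the first time with $S_{t'}\ge2S_t$. Sum over $t\le\tau<t'$ with weights $\eta_\tau$. The cross term telescopes to at most $\|H_t\|^2/2+O(S_t)$, so the right side sums to at most $a^2S_t^2$. Over the same window,
$$\sum\eta_\tau M_\tau^{\rm II}\ge\frac{2\sqrt d}a\sum\eta_\tau\langle h_\tau,\mu\rangle\ge\frac{2\sqrt d}a\Big(\frac{a^2S_t}2-\|H_{t'}-H_t\|\,\|\mu\|\Big)\ge\frac{a\sqrt d\,S_t}2.$$
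Since $V^{\rm II}$ is nondecreasing, $V_t^{\rm II}\le4aS_t/\sqrt d+O(1)$.

The paired labels ensure that each increment of $V^{\rm II}$ has conditional mean at least $\eta_\tau^2/16$. Lemma 7 therefore gives
$$\sum_{\tau<t}\eta_\tau^2\le CS_t/\sqrt d+O(1).\tag{23}$$

**Step 2: small steps cannot protect block I.** Since $\eta_\tau|r_i|\le1$, Hölder's inequality with (22) and (23) gives, for large $t$,
$$V_t^{\rm I}\le\sum\eta_\tau^2r_i^2\le\Big(\sum\eta_\tau^2\Big)^{1/3}\Big(\sum\eta_\tau r_i^2\Big)^{2/3}\le Cd^{-1/6}S_t.$$
Let $z^{\rm I}$ equal $z$ on block I and $0$ elsewhere. It has $\|z^{\rm I}\|^2=\frac14$ and is a combination of block-I features with $\ell_1$ norm at most $\sqrt n$. Pairing (7) with this combination gives
$$\frac{S_t}5\le\langle S_tz-H_t,z^{\rm I}\rangle\le\sqrt n\,\big(2V_t^{\rm I}+\log(M_0+S_t)+O(1)\big).$$
Divide by $S_t$ and let $t\to\infty$. This yields $\frac15\le C\sqrt n\,d^{-1/6}=Cn^{-1/6}$, which is false for large $n$. ∎
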